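\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Almost sure confidence bands for densities:\\
existence, duality with tests, and adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be an unknown probability density in a given model. The classical
confidence bands for $f$ are valid at each fixed $f$ rather than uniformly,
and so are the almost sure bands and the bands with a logarithmic level of
Mokkadem and Pelletier (2006). We determine when such procedures exist. For
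any dominated model and any parameter with values in a separable metric space,
shrinking confidence regions exist, in any of these senses, if and only if the
model is a countable union of closed sets on which the parameter is
continuous, for the topology of Le Cam and Schwartz. Our main result is an
asymptotic duality between tests and confidence regions: in a Borel model,
shrinking regions exist if and only if every closed hypothesis on the
parameter has a consistent test. We also show that the attainable widths are
those of honest regions on countably many closed submodels. As applications:
(i) the densities of a Banach space of continuous functions admit shrinking
bands exactly when its unit ball is equicontinuous; (ii) the trade-off between
width and level obtained by Mokkadem and Pelletier is optimal up to an
arbitrarily slowly growing factor; (iii) we find all the rates at which almost
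sure bands can adapt to a scale of H\"older balls. In particular, adaptation
without loss is possible if and only if the set of exponents is well ordered.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a sample from an unknown density $f$, which belongs to
a given set $\cF$, and let $\theta(f)$ be a parameter with values in a
separable metric space $\Theta$. When $\theta(f)$ is the restriction of $f$ to
a compact set and the distance is the uniform one, a random ball of $\Theta$
is a confidence band. For which pairs $(\cF,\theta)$ are there asymptotically
valid confidence regions $D_n$ whose diameter $|D_n|$ goes to zero?

The answer depends on the meaning of the word ``valid''. The bands of Bickel
and Rosenblatt (1973), like most procedures derived from a limit law, have
asymptotic level $1-\alpha$ at each fixed $f$. Mokkadem and Pelletier (2006)
introduce two stronger requirements, which also bear on each fixed $f$. The
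first is a \emph{logarithmic level}: the probability of error is
$\exp(-(\gamma+o(1))w_n)$ for some speed $w_n\to\infty$. The second is that
only finitely many errors occur, with probability one. They construct bands
with both properties for twice differentiable densities. We shall use the
following terminology.

\begin{defi}
A sequence of confidence regions $(D_n)$
\begin{itemize}
\item is \emph{shrinking} if $|D_n|\to0$ in $\bP_f$-probability for every
$f\in\cF$;
\item is \emph{almost sure} if, for every $f\in\cF$, $\bP_f$-almost surely,
$\theta(f)\in D_n$ for all large $n$;
\item has \emph{pointwise error at most $(\alpha_n)$} if, for every $f\in\cF$,
there is $N(f)$ such that $\bP_f(\theta(f)\notin D_n)\leq\alpha_n$ for
$n\geq N(f)$. It is then called \emph{honest} on $\cG\subset\cF$ if $N(f)$ can
be taken constant on $\cG$.
\end{itemize}
\end{defi}

The known impossibility theorems mostly concern honest regions; see Bahadur
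and Savage (1956), Donoho (1988), Low (1997), Pfanzagl (1998), and Genovese
and Wasserman (2008). They do not settle the pointwise question. For instance,
Student's interval is pointwise valid for all laws with a finite variance,
although no honest shrinking interval exists there. Similarly, honest bands
cannot adapt to two H\"older balls, whereas Hoffmann and Nickl (2011) obtain
pointwise valid bands which adapt to finitely many of them. Bull (2012) shows
that this does not extend to an interval of exponents; see also Bull and Nickl
(2013) for $L^2$ balls.

General existence criteria are available for the two neighbouring problems.
Le Cam and Schwartz (1960) characterize the parameters which can be
consistently estimated. For tests, following Cover (1973), Dembo and Peres
(1994) show that two hypotheses can be almost surely discerned if they lie in
disjoint $F_\sigma$ sets for the weak topology, and that this condition is
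necessary for densities with an integrable power $p>1$. Further results are
given by Devroye and Lugosi (2002), Ermakov (2017), and Genin and Kelly
(2017). To our knowledge, no such criterion has been given for pointwise valid
confidence regions. Our results are the following.
\begin{itemize}
\item Shrinking regions exist, with a fixed level, with a logarithmic level,
or almost surely, if and only if $\theta$ is \emph{piecewise continuous}
(Theorem \ref{exist}).
\item In a Borel model, they exist if and only if each hypothesis
``$\theta(f)\in A$'', with $A$ closed, can be consistently tested against its
complement (Theorem \ref{dual}). This is our main result. It cannot be
obtained by the usual inversion of tests. There are uncountably many
hypotheses, their tests need not be related to one another, and each of them
becomes reliable after its own unknown number of observations.
\item The widths and levels of pointwise valid regions are exactly those
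obtained by gluing honest regions on countably many closed submodels (Theorem
\ref{local}). On a closed bounded convex model, giving up honesty brings no
gain in the rate common to all densities (Corollary \ref{convex}).
\item For a scale of H\"older balls, we give a necessary and sufficient
condition for a family of widths to be attainable (Theorem \ref{adapt}). It
covers all the cases between the positive result of Hoffmann and Nickl and the
negative result of Bull, at every speed $w_n=o(n)$.
\end{itemize}

The topological counterpart of Theorem \ref{dual} is the theorem of Jayne and
Rogers (1982): a map from an analytic metric space to a metric space is
piecewise continuous as soon as the inverse image of each closed set is an
$F_\sigma$. Other proofs and extensions are due to Solecki (1998), Banakh and
Bokalo (2010), and Ka\v cena, Motto Ros and Semmes (2012). The topology which
governs the statistical problem is in general not metrizable, and we give a
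complete proof adapted to it. As in Solecki's work, we build a tree of
discontinuities. Convergent sequences are not available, and we replace them
by means of the weak-$*$ compactness of the set of tests.

Section 2 describes the regions. The general theorems are stated in Section 3
and applied to confidence bands in Section 4. They are proved in Section 5,
and four auxiliary lemmas are proved in the appendix.

\section{Construction of confidence regions based on the verification of open
hypotheses}

Throughout, the densities are taken with respect to a $\sigma$-finite measure
$\mu$ on a space $\cX$ such that $L^1(\mu)$ is separable; the main example is
the Lebesgue measure on $\bR^d$. A confidence region is a closed subset $D_n$
of $\Theta$, which depends on $X_1,\ldots,X_n$ and possibly on an independent
randomization, and such that $\{D_n\cap O\neq\emptyset\}$ is an event for each
open set $O$.

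\subsection{The topology of the model}

Call \emph{elementary} any function on $\cF$ of the form
$$H(f)=\bE_f\,\varphi(X_1,\ldots,X_m),$$
where $m\geq1$ and $\varphi$ is bounded and measurable. Let $\tau$ be the
coarsest topology on $\cF$ for which these functions are continuous. It is the
topology used by Le Cam and Schwartz (1960). \emph{Unless otherwise stated,
topological notions in $\cF$ refer to $\tau$}, and $\cl\cG$ is the closure of
$\cG$ in $\cF$.

By using disjoint blocks of observations, one sees that the elementary
functions form an algebra. The sets $\{H>0\}$ therefore form a base of $\tau$:
the neighbourhood $\{g:|H_i(g)-H_i(f)|<\eta,\ i\leq l\}$ of $f$ contains the
one given by $H=\eta^2-\sum_i(H_i-H_i(f))^2$. Moreover,
\begin{equation}\label{lip}
|H(f)-H(g)|\leq m\|\varphi\|_\infty\|f-g\|_1,
\end{equation}
so that $\tau$ is coarser than the $L^1$ topology. Since every subset of
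$L^1(\mu)$ has the Lindel\"of property, \emph{each open set is a countable
union of sets $\{H>0\}$}. For bounded densities, $\tau$ is a familiar
topology.

\begin{lemma}\label{weak}
On a set of densities on $\bR^d$ which are bounded by a common constant,
$\tau$ is the topology of weak convergence of probability measures.
\end{lemma}

\begin{defi}
The parameter $\theta$ is \emph{piecewise continuous} if
$\cF=\cup_{k\geq1}\cF_k$, where each $\cF_k$ is closed and the restriction of
$\theta$ to each $\cF_k$ is continuous.
\end{defi}

\subsection{The confidence regions}\label{constr}

Countably many open hypotheses can be verified simultaneously, with an error
which is almost exponentially small.

\begin{lemma}\label{verif}
Let $(U_a)_{a\in I}$ be a countable family of open subsets of $\cF$, and let
$0\leq w_n=o(n)$. There are finite sets $S_n\subset I$, computed from
$X_1,\ldots,X_n$, and, for each $f\in\cF$, events $\Omega_n(f)$ with
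$\bP_f(\Omega_n(f))\geq1-n^{-2}e^{-w_n}$, such that:
\begin{itemize}
\item[(a)] on $\Omega_n(f)$, $a\in S_n$ implies $f\in U_a$;
\item[(b)] if $f\in U_a$, then $a\in S_n$ on $\Omega_n(f)$ for all $n$ larger
than a nonrandom $N(f,a)$.
\end{itemize}
\end{lemma}

Assume that $\theta$ is piecewise continuous. Let $B$ range over the open
balls of $\Theta$ with centre in a fixed countable dense set and radius in
$\{1/j,\ j\geq1\}$. We apply Lemma \ref{verif} to the open sets
$$U_k=\cF\setminus\cF_k,\qquad
U_{(k,B)}=\cF\setminus\{f\in\cF_k:\ \theta(f)\notin B\},$$
and proceed in two steps.
\begin{itemize}
\item As in Dembo and Peres (1994), we select the first piece which has not
been refuted:
\begin{equation}\label{khat}
\hat k_n=\min\{k\geq1:\ k\notin S_n\}.
\end{equation}
\item Among the balls $B$ such that $(\hat k_n,B)\in S_n$, we take the first
one with the smallest radius, and let $\hat D_n$ be its closure. If there is
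no such ball, we set $\hat D_n=\Theta$.
\end{itemize}
Theorem \ref{exist} shows that this construction succeeds whenever any
construction does.

\section{Assumptions and Main Results}

\subsection{Assumptions}

\begin{itemize}
\item[$(A1)$] $\cF$ is a nonempty set of probability densities in the
separable space $L^1(\mu)$, and $\theta$ is a map from $\cF$ to a separable
metric space $\Theta$.
\item[$(A2)$] $\cF$ is an analytic subset of $L^1(\mu)$, that is, a continuous
image of a Polish space.
\item[$(A3)$] $w_n\geq0$, $w_n=o(n)$, and $\liminf_nw_n>\log2$.
\end{itemize}
Every nonempty Borel subset of $L^1(\mu)$ satisfies $(A2)$. No boundedness,
smoothness or moment condition is imposed on the densities. In $(A3)$, a
constant sequence $(w_n)$ corresponds to a fixed level larger than $1/2$.

\subsection{Existence of shrinking confidence regions}

\begin{theo}\label{exist}
Under $(A1)$, the following statements are equivalent.
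\begin{itemize}
\item[(i)] There is a shrinking sequence $(D_n)$ such that
$\liminf_n\bP_f(\theta(f)\in D_n)>1/2$ for every $f\in\cF$.
\item[(ii)] There is an almost sure sequence $(D_n)$ such that $|D_n|\to0$
almost surely for every $f\in\cF$.
\item[(iii)] For each $(w_n)$ satisfying $(A3)$, there is a sequence as in
(ii) with pointwise error at most $(e^{-w_n})$.
\item[(iv)] $\theta$ is piecewise continuous.
\end{itemize}
Moreover, the sequence in (iii) can be chosen honest on $\cF$ if and only if
$\theta$ is continuous.
\end{theo}

\begin{theo}\label{dual}
Under $(A1)$ and $(A2)$, statements (i)--(iv) are also equivalent to each of
the following.
\begin{itemize}
\item[(v)] For each closed set $A\subset\Theta$, there are tests
$\phi_n=\phi_n(X_1,\ldots,X_n)\in[0,1]$ such that $\limsup_n\bE_f\phi_n<1/2$
when $\theta(f)\in A$, and $\limsup_n\bE_f\phi_n>1/2$ when
$\theta(f)\notin A$.
\item[(vi)] For each closed set $A\subset\Theta$, there is a sequence of tests
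of $\theta(f)\in A$ against $\theta(f)\notin A$ which, for every $f\in\cF$,
almost surely makes finitely many errors.
\end{itemize}
\end{theo}

\paragraph{Comments on Theorems \ref{exist} and \ref{dual}}
\begin{itemize}
\item[1)] The passage from (i) to (iii) could also be made by the usual
majority vote over blocks of observations. The substance of the theorems lies
in the criteria (iv) and (v).

\item[2)] The constant $1/2$ cannot be lowered: a coin toss gives a region
with diameter $0$ and level $1/2$ for any parameter with two values. The
condition $w_n=o(n)$ cannot be removed either. Recall that, for every event
$G$,
\begin{equation}\label{kl}
P(G)\log(1/Q(G))\leq KL(P,Q)+\log2,
\end{equation}
where $KL$ is the Kullback divergence. Taking $G=\{\theta(g)\notin D_n\}$, we
see that a shrinking sequence with pointwise error at most $(e^{-cn})$ can
exist only if $KL(f,g)\geq c$ whenever $\theta(f)\neq\theta(g)$.

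\item[3)] In (v), the closed sets cannot be replaced by the points, nor by the
closed balls; see Section \ref{banach}.

\item[4)] If each $f\in\cF$ is a bounded density on $\bR^d$, then $\tau$ may
be replaced in (iv) by the weak topology. This follows from Lemma \ref{weak},
since the sets $\{\|f\|_\infty\leq M\}$ are weakly closed. In that case,
Theorem \ref{dual} can be deduced from Theorem \ref{exist} and from the
theorem of Jayne and Rogers.

\item[5)] In general, neither the weak topology nor the $L^1$ topology gives
the right criterion. Let $\cF$ be the set of all the densities on $[0,1]$. By
Baire's theorem, any countable closed cover of $\cF$ has a member which
contains an $L^1$ ball of $\cF$. If $S$ and its complement both meet every
interval in a set of positive measure, then $\theta(f)=\int_Sf$ is weakly
continuous on no such ball, although binomial confidence intervals are
available. On the other hand, $\theta(f)=f\in L^1$ is $L^1$-continuous, but
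admits no shrinking regions. Indeed, each ball contains a density $f$ bounded
away from $0$ and $\infty$, and $f+\e\cos(2\pi j\,\cdot)$ tends to $f$ for
$\tau$, but not in $L^1$, as $j\to\infty$.

\item[6)] Domination is used in an essential way in the proof of Theorem
\ref{dual}. We do not know whether it can be dropped.
\end{itemize}

\subsection{Widths and levels}

\begin{theo}\label{local}
Let $(A1)$ and $(A3)$ hold.
\begin{itemize}
\item[1)] A shrinking sequence with pointwise error at most $(e^{-w_n})$ is
honest on each member of a countable closed cover of $\cF$.
\item[2)] Conversely, let $(\cF_k)$ be a countable closed cover of $\cF$, let
$(D_n^{(k)})_n$ be a sequence of regions for each $k$, and set
$k(f)=\min\{k:f\in\cF_k\}$. There is a sequence $(D_n)$ such that, for every
$f\in\cF$ and all large $n$,
$$\bP_f\left(D_n\neq D_n^{(k(f))}\right)\leq n^{-2}e^{-w_n}.$$
In particular, almost surely, $D_n=D_n^{(k(f))}$ for all large $n$.
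\end{itemize}
\end{theo}

Neither part alters the widths, which may depend on $f$ in an arbitrary way.
Every question on the widths of pointwise valid regions is thus reduced to a
question on honest regions.

\begin{cor}\label{convex}
Let $(A1)$ and $(A3)$ hold, and let $\cF$ be a $G_\delta$ subset (for
instance, a closed subset) of a Banach space $E$ continuously embedded in
$L^1(\mu)$. Let $(D_n)$ be shrinking, with pointwise error at most
$(e^{-w_n})$.
\begin{itemize}
\item[1)] For the topology of $E$, there is a dense open subset of $\cF$, each
point of which has a neighbourhood in $\cF$ on which $(D_n)$ is honest.
\item[2)] Assume moreover that $\cF$ is convex and bounded in $E$, that
$\theta$ is affine with values in a normed space, and that
$|D_n|=O_{\bP_f}(\rho_n)$ for every $f$. Then, for each $\eta>0$, there are
regions $D'_n$ and a constant $M$ such that, for all large $n$,
$$\sup_{f\in\cF}\bP_f(\theta(f)\notin D'_n)\leq e^{-w_n}
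\quad\mbox{and}\quad\sup_{f\in\cF}\bP_f(|D'_n|>M\rho_n)\leq\eta.$$
\end{itemize}
\end{cor}

\section{Particular cases}

In this section, $C=[0,1]^d$, $\Theta$ is the space $\mathcal C(C)$ of
continuous functions on $C$ with the uniform norm, and $\theta(f)$ is the
restriction of $f$ to $C$. The regions we construct are bands of constant
width, whereas the negative results hold for regions of any shape. We set
$$s_n=w_n+\log n,\qquad h_n(\beta)=(s_n/n)^{1/(2\beta+d)},\qquad
r_n(\beta)=h_n(\beta)^\beta.$$

\subsection{The regularity needed for confidence bands}\label{banach}

\begin{cor}\label{equi}
Let $E$ be a Banach space which is continuously embedded in $\mathcal C(C)$
and contains the constants, and let $\cF$ be the set of the densities on $C$
which belong to $E$. Statements (i)--(iv) hold if and only if the unit ball of
$E$ is equicontinuous.
\end{cor}

Hence no shrinking band is pointwise valid for all the continuous densities
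or, when $d=1$, for all the absolutely continuous ones, whatever data-driven
rule is used for its width. Yet these densities can be consistently estimated
in the uniform norm. Note also that $\|f-g\|_\infty\leq r$ holds if and only
if $|\int_Q(f-g)|\leq r\,\mathrm{vol}(Q)$ for all the cubes $Q\subset C$. For
given $g$ and $r\geq0$, this hypothesis is therefore closed for $\tau$, and
Lemma \ref{verif} provides an almost sure test for it. This justifies Comment
3.

\subsection{On Mokkadem and Pelletier's confidence bands}

With a bandwidth $h_n^*$, the bands of Mokkadem and Pelletier (2006) have a
width of order $v_n^{-1}$ and a logarithmic level with speed
$w_n=nh_n^{*d}/v_n^2$, under conditions which include $v_nh_n^{*2}\to0$. Thus
$$v_n^{-1}=(w_n/n)^{2/(d+4)}\,(v_nh_n^{*2})^{-d/(d+4)},$$
and the last factor may go to infinity arbitrarily slowly. Since their level
is pointwise, minimax lower bounds do not apply to these bands directly. The
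next result shows that the first factor is nevertheless unavoidable.

\begin{cor}\label{mp}
Let $E$ be the Banach space of the integrable functions on $\bR^d$ with
bounded continuous derivatives of orders $0$, $1$ and $2$. Let $\cF$ be the
set of the densities in $E$ which are positive on $C$, and assume $(A3)$. If
$(D_n)$ is shrinking, with pointwise error at most $(e^{-w_n})$, then, for
each $f$ in a subset of $\cF$ which is dense and open for the norm of $E$,
there is $a>0$ such that
$$\liminf_{n\to\infty}\bP_f\left(|D_n|\geq a\,r_n(2)\right)>0.$$
\end{cor}

\subsection{Adaptive confidence bands}

Fix $0<\beta_0<\beta_1$, $L>0$, and an integer $q>\beta_1$, and set
$\Delta_vf(x)=\sum_{j=0}^q(-1)^j\binom qjf(x+jv)$. For
$\beta\in J=[\beta_0,\beta_1]$, let $\Sigma(\beta)$ be the H\"older--Zygmund
ball of the continuous densities on $\bR^d$ such that
$$|\Delta_vf(x)|\leq L\|v\|^\beta\quad\mbox{for all }x\in\bR^d
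\mbox{ and }\|v\|\leq1.$$
These sets decrease with $\beta$, and we take $\cF=\Sigma(\beta_0)$. When
$\beta$ is known, the optimal width is of order $r_n(\beta)$. We determine
exactly what can be achieved when it is not.

\begin{theo}\label{adapt}
Assume $(A3)$, and let $(\rho_n(\beta))_n$, $\beta\in J$, be arbitrary
positive sequences. The following statements are equivalent.
\begin{itemize}
\item[(a)] There are regions with pointwise error at most $(e^{-w_n})$ such
that $|D_n|=O_{\bP_f}(\rho_n(\beta))$ for each $\beta\in J$ and each
$f\in\Sigma(\beta)$.
\item[(b)] There are almost sure bands with pointwise error at most
$(e^{-w_n})$, and constants $M_\beta$, such that, for each $\beta\in J$ and
all large $n$,
$$\sup_{f\in\Sigma(\beta)}\bP_f\left(|D_n|>M_\beta\,\rho_n(\beta)\right)
\leq n^{-2}e^{-w_n}.$$
\item[(c)] For each $\beta\in J$, there is $\delta>0$ such that
$r_n(\beta)=O(\rho_n(\beta'))$ for each $\beta'\in[\beta,\beta+\delta]\cap J$.
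\end{itemize}
\end{theo}

\begin{cor}\label{well}
Let $\mathcal B$ be a subset of $J$ which contains $\beta_0$, and assume
$(A3)$. There are almost sure bands with pointwise error at most $(e^{-w_n})$,
whose width is $O_{\bP_f}(r_n(\beta))$ for each $\beta\in\mathcal B$ and each
$f\in\Sigma(\beta)$, if and only if $\mathcal B$ is well ordered.
\end{cor}

For instance, one can adapt to all the exponents
$\beta_1-(\beta_1-\beta_0)/k$, $k\geq1$, but not to $\beta_0$ together with
all the exponents $\beta_0+(\beta_1-\beta_0)/k$. On the whole interval $J$,
and for $w_n=O(\log n)$, condition (c) shows that the widths
$n^\e r_n(\beta)$ are attainable for each fixed $\e>0$, while widths of the
form $n^{o(1)}r_n(\beta)$ never are. No density is removed from the model
here, in contrast with the self-similarity approach of Gin\'e and Nickl (2010)
and Bull (2012).

\section{Proofs}

Theorems \ref{exist} and \ref{dual} are proved in Sections \ref{p1} and
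\ref{p2}, Theorem \ref{local} and Corollary \ref{convex} in Section \ref{p3},
and the results of Section 4 in Sections \ref{p4} and \ref{p5}.

\subsection{Proof of Theorem \ref{exist}}\label{p1}

\begin{lemma}\label{ext}
Let $\cG\subset\cF$. Assume that, for each $f\in\cl\cG$ and each $\e>0$, there
is an open set $U\ni f$ such that $\dist(\theta(g),\theta(f))\leq\e$ for all
$g\in U\cap\cG$. Then the restriction of $\theta$ to $\cl\cG$ is continuous.
\end{lemma}

\paragraph{Proof of Lemma \ref{ext}}
Let $f'\in U\cap\cl\cG$, and let $U'$ be the open set associated with $f'$ and
$\e$. The set $U\cap U'$ is a neighbourhood of $f'$, so it contains some
$g\in\cG$. Hence $\dist(\theta(f'),\theta(f))\leq2\e$. $\Box$

\medskip
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear.

\paragraph{Proof of (i)$\Rightarrow$(iv)}
The sets
$$\cG_k=\{g\in\cF:\ \bP_g(\theta(g)\in D_n)\geq1/2\ \mbox{ for all }n\geq k\}$$
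cover $\cF$. Let $f\in\cl\cG_k$ and $\e>0$, and let $\bar B$ be the closed
ball with centre $\theta(f)$ and radius $\e$. The function
$H_n(g)=\bP_g(D_n\subset\bar B)$ is elementary, and we can fix $n\geq k$ such
that
$$H_n(f)\geq\bP_f(\theta(f)\in D_n)-\bP_f(|D_n|>\e)>1/2.$$
If $g\in\cG_k$ belongs to the open set $\{H_n>1/2\}$, the events
$\{D_n\subset\bar B\}$ and $\{\theta(g)\in D_n\}$ must intersect, so that
$\theta(g)\in\bar B$. By Lemma \ref{ext}, $\theta$ is continuous on
$\cl\cG_k$, which gives (iv). If the sequence in (iii) is honest on $\cF$,
then $\cG_k=\cF$ for some $k$, and $\theta$ is continuous.

\paragraph{Proof of (iv)$\Rightarrow$(iii)}
Consider the regions $\hat D_n$ of Section \ref{constr}. Fix $f$, and let $k$
be the smallest index such that $f\in\cF_k$. On $\Omega_n(f)$, we have
$k\notin S_n$ by Lemma \ref{verif}(a), and $1,\ldots,k-1\in S_n$ for large $n$
by Lemma \ref{verif}(b). Thus
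\begin{equation}\label{ident}
\hat k_n=k\quad\mbox{on }\Omega_n(f),\mbox{ for all large }n.
\end{equation}
On $\Omega_n(f)$, $(k,B)\in S_n$ implies $f\in U_{(k,B)}$, that is,
$\theta(f)\in B$. Hence $\theta(f)\in\hat D_n$ on $\Omega_n(f)$ for large $n$.
For each $j$, some ball $B$ of radius $1/j$ contains $\theta(f)$. For large
$n$, we then have $(k,B)\in S_n$, and so $|\hat D_n|\leq2/j$, on
$\Omega_n(f)$. The Borel--Cantelli lemma gives (iii). If $\theta$ is
continuous, we take $\cF_1=\cF$. Then $\hat k_n=1$ and $\theta(f)\in\hat D_n$
on $\Omega_n(f)$ for every $n$, and the regions are honest.

\subsection{Proof of Theorem \ref{dual}}\label{p2}

If (ii) holds, the test which rejects when $D_n$ is at a positive distance
from $A$ satisfies (vi), and (vi) implies (v). We now assume (v), and prove
(iv). For a closed set $A$, the corresponding tests give
$$\theta^{-1}(A)=\bigcup_{k\geq1}\bigcap_{n\geq k}\{f:\bE_f\phi_n\leq1/2\}.$$
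Since an open subset of $\Theta$ is a countable union of closed sets,
\begin{equation}\label{fsigma}
\theta^{-1}(B)\mbox{ is a countable union of closed sets whenever $B$ is
closed or open.}
\end{equation}
Property (\ref{fsigma}) and statement (iv) are unchanged if $\Theta$ is
topologically embedded in the Hilbert cube. We may thus assume that $\Theta$
is a compact metric space.

\subsubsection{Reduction to a parametrization without small open sets}

By $(A2)$, there are a Polish space $Z$ and a map $\pi$ from $Z$ onto $\cF$,
which is continuous for the $L^1$ norm, and hence for $\tau$. By
(\ref{fsigma}), $t=\theta\circ\pi$ is a Borel map. A Borel map from a Polish
space to a second countable space is continuous for some finer Polish topology
(Kechris (1995), Theorem 13.11). We may therefore assume that $t$ is
continuous. We fix a complete metric on $Z$.

Call a subset of $\cF$ \emph{small} if it is covered by countably many closed
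sets on each of which $\theta$ is continuous. We assume that $\cF$ is not
small, and seek a contradiction.

Let $Z_0$ be the union of the open sets $V\subset Z$ such that $\pi(V)$ is
small. It is a countable union of such sets, so $\pi(Z_0)$ is small, and the
closed set $Z\setminus Z_0$ is not empty. If $V$ is open and
$\pi(V\setminus Z_0)$ is small, then $\pi(V)$ is small, and $V\subset Z_0$. We
replace $Z$ by $Z\setminus Z_0$. The map $\pi$ need no longer be onto, but
\begin{equation}\label{big}
\pi(V)\mbox{ is not small, for every nonempty open set }V\subset Z.
\end{equation}
We shall use two further properties.
\begin{itemize}
\item[$(P1)$] \emph{Let $V\subset Z$ be open and nonempty, and let
$B\supset t(V)$ be open or closed. There is a nonempty open set $V'\subset V$
such that $\theta(\cl\pi(V'))\subset B$.}

Indeed, write $\theta^{-1}(B)=\cup_k\cG_k$ with $\cG_k$ closed. The closed
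sets $\pi^{-1}(\cG_k)$ cover $V$. By Baire's theorem, one of them contains a
nonempty open set $V'\subset V$, and then $\cl\pi(V')\subset\cG_k$.

\item[$(P2)$] \emph{For each $y\in\Theta$, the closed set $t^{-1}(y)$ is
nowhere dense.}

Otherwise, $(P1)$ with $B=\{y\}$ would give $V'$ such that $\theta$ is
constant on $\cl\pi(V')$, which contradicts (\ref{big}).
\end{itemize}

\subsubsection{The branching step}

The next lemma is our substitute for convergent sequences. Its proof is
Kaplansky's compactness argument for weak closures; see Arkhangel'skii (1992)
for the related notion of countable fan tightness.

\begin{lemma}\label{finite}
Let $\cG\subset\cF$, $f\in\cl\cG$, and $m\geq1$. There is a finite set
$\cG'\subset\cG$ such that, for every measurable $\varphi:\cX^m\to[-1,1]$,
some $g\in\cG'$ satisfies $|\bE_g\varphi-\bE_f\varphi|<1/m$.
\end{lemma}

\paragraph{Proof of Lemma \ref{finite}}
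The unit ball of $L^\infty(\mu^{\otimes m})$ is weak-$*$ compact. For
$g\in\cG$, the set of the $\varphi$ such that
$|\int\varphi\,(g^{\otimes m}-f^{\otimes m})\,d\mu^{\otimes m}|<1/m$ is
weak-$*$ open. These sets cover the ball because $f\in\cl\cG$, and we extract
a finite subcover. $\Box$

\begin{lemma}\label{branch}
Let $V\subset Z$ be open and nonempty, let $O\supset t(V)$ be open in
$\Theta$, and let $\eta>0$. There are $f\in\cF$, pairwise disjoint open
subsets $O_0,O_1,O_2,\ldots$ of $O$, and nonempty open sets $V_1,V_2,\ldots$
of diameter at most $\eta$, whose closures lie in $V$, such that:
\begin{itemize}
\item[(a)] $\theta(f)\in O_0$, and $t(V_i)\subset O_i$ for all $i\geq1$;
\item[(b)] $f\in\cl\{\pi(z_i),\ i\geq1\}$ for every choice of points
$z_i\in V_i$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{branch}}
By $(P1)$, there is a nonempty open set $V'\subset V$ such that
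$\theta(\cl\pi(V'))\subset O$. By (\ref{big}), $\theta$ is not continuous on
$\cl\pi(V')$. Lemma \ref{ext} then provides $f\in\cl\pi(V')$ and $\e>0$ such
that $f\in\cl\pi(W)$, where
$$W=\{z\in V':\ \dist(t(z),\theta(f))>\e\}.$$
Note that $\theta(f)\in O$. For $y\in\Theta$, consider the open sets
$$W_m(y)=\{z\in W:\ \dist(t(z),y)<1/m\}.$$
There is a point $y$ such that $f\in\cl\pi(W_m(y))$ for all $m$. Otherwise,
since $\Theta$ is compact, $\pi(W)$ would be a finite union of sets whose
closures do not contain $f$. We fix such a point $y$.

For each $m$, Lemma \ref{finite} applied to $\cG=\pi(W_m(y))$ gives a set
$\cG'=\pi(F_m)$, where $F_m\subset W_m(y)$ is finite and nonempty. List the
points of $F_1$, then those of $F_2$, and so on, as a sequence
$(\zeta_i)_{i\geq1}$. Let $m_i$ be the index of the set from which $\zeta_i$
is taken, so that $m_i\to\infty$. By $(P2)$, we can choose successively points
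$\zeta'_i$ in the nonempty open sets
$$N_i=\{z\in W_{m_i}(y):\ \|\pi(z)-\pi(\zeta_i)\|_1<m_i^{-2}\}$$
in such a way that the values $y_i=t(\zeta'_i)$ are pairwise distinct and
different from $y$.

The points $y_i$, $i\geq1$, belong to $O$, converge to $y$, and are at
distance more than $\e$ from $y_0=\theta(f)$. Each $y_i$, $i\geq0$, is
therefore at a positive distance $\delta_i$ from the set of the other ones.
Let $O_i$ be the intersection of $O$ with the open ball with centre $y_i$ and
radius $\delta_i/2$. These sets are pairwise disjoint. For $i\geq1$, let $V_i$
be an open neighbourhood of $\zeta_i'$, of diameter at most $\eta$, whose
closure lies in $N_i\cap t^{-1}(O_i)$. Then (a) holds.

To prove (b), let $z_i\in V_i$, and let $H$ be an elementary function such
that $H(f)>0$. We may assume that the associated function $\varphi$ is bounded
by $1$. Take $m$ larger than $2/H(f)$ and than the number of arguments of
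$\varphi$. By the choice of $F_m$, there is $i$ such that $m_i=m$ and
$|H(\pi(\zeta_i))-H(f)|<1/m$. Since $z_i\in N_i$, (\ref{lip}) gives
$|H(\pi(z_i))-H(\pi(\zeta_i))|\leq1/m$. Hence $H(\pi(z_i))>0$. As the sets
$\{H>0\}$ form a base of $\tau$, (b) follows. $\Box$

\subsubsection{A closed hypothesis which cannot be tested}

We define open sets $V_s$ and $O_s$, with $t(V_s)\subset O_s$, for all the
finite sequences $s$ of positive integers. We start with $V_\emptyset=Z$ and
$O_\emptyset=\Theta$. If $s$ has length $l$, we apply Lemma \ref{branch} to
$V_s$, $O_s$ and $\eta=2^{-l}$. This gives a density $f_s$, a set $O_{s0}$
which contains $\theta(f_s)$, and sets $V_{si}$ and $O_{si}$ for $i\geq1$. By
induction, for each $l$, the sets $O_{si}$, where $s$ has length $l$ and
$i\geq0$, are pairwise disjoint. Consider the closed set
$$A=\Theta\setminus\bigcup_sO_{s0}.$$
By construction, $\theta(f_s)\notin A$ for all $s$.

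Let $\mathcal N$ be the Polish space of the infinite sequences of positive
integers, and write $b|l$ for the first $l$ terms of $b\in\mathcal N$. Since
$Z$ is complete, $\cap_lV_{b|l}$ consists of a single point $z_b$, and the map
$b\mapsto z_b$ is continuous. If $s$ has length $l$, then $t(z_b)$ belongs to
$O_{b|(l+1)}$, which is disjoint from $O_{s0}$. Hence
$\pi(z_b)\in\theta^{-1}(A)$ for all $b$.

By (\ref{fsigma}), $\theta^{-1}(A)=\cup_k\cG_k$ with $\cG_k$ closed. The
closed sets $\{b:\pi(z_b)\in\cG_k\}$ cover $\mathcal N$. By Baire's theorem,
there are $k$ and $s$ such that $\pi(z_b)\in\cG_k$ for every $b$ which begins
with $s$. For each $i\geq1$, choose $b_i$ beginning with $si$. Then
$z_{b_i}\in V_{si}$, and Lemma \ref{branch}(b) gives
$$f_s\in\cl\{\pi(z_{b_i}),\ i\geq1\}\subset\cG_k\subset\theta^{-1}(A).$$
This contradicts $\theta(f_s)\notin A$. Thus $\cF$ is small, which is
statement (iv).

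\subsection{Proof of Theorem \ref{local} and Corollary \ref{convex}}\label{p3}

\begin{lemma}\label{usc}
If $\theta$ is continuous on a closed set $\cG$, then, for each region $D_n$
and each $c$, the set $\{f\in\cG:\bP_f(\theta(f)\in D_n)\geq c\}$ is closed.
\end{lemma}

\paragraph{Proof of Lemma \ref{usc}}
Let $f\in\cG$ satisfy $\bP_f(\theta(f)\in D_n)<c$. Since $D_n$ is closed,
there is an open ball $B$ centred at $\theta(f)$ such that
$\bP_f(D_n\cap B\neq\emptyset)<c$. For $g$ in a neighbourhood of $f$ in $\cG$,
we have both $\theta(g)\in B$ and $\bP_g(D_n\cap B\neq\emptyset)<c$. Hence
$\bP_g(\theta(g)\in D_n)<c$. $\Box$

\paragraph{Proof of Theorem \ref{local}}
In Part 1, Theorem \ref{exist} gives a closed cover $(\cF_k)$ such that
$\theta$ is continuous on each $\cF_k$. The sets
$$\{f\in\cF_k:\ \bP_f(\theta(f)\notin D_n)\leq e^{-w_n}\mbox{ for all }
n\geq j\},\qquad j,k\geq1,$$
cover $\cF$, and they are closed by Lemma \ref{usc}. For Part 2, apply Lemma
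\ref{verif} to the sets $U_k=\cF\setminus\cF_k$, define $\hat k_n$ by
(\ref{khat}), and set $D_n=D_n^{(\hat k_n)}$. The conclusion follows from
(\ref{ident}), whose proof does not involve $\theta$.

\paragraph{Proof of Corollary \ref{convex}}
Let $(\cG_k)$ be the cover given by Part 1 of Theorem \ref{local}. For the
topology of $E$, the sets $\cG_k$ are closed in the Baire space $\cF$. The
union of their interiors is thus dense, which proves Part 1.

For Part 2, we apply Baire's theorem to the closed cover formed by the sets
$$\{f\in\cG_k:\ \bP_f(|D_n|>j\rho_n)\leq\eta\mbox{ for all }n\geq j\},
\qquad j,k\geq1.$$
One of them contains a neighbourhood in $\cF$ of some $f_0$. Since $\cF$ is
convex and bounded, there is $\e\in]0,1[$ such that this set contains
$(1-\e)f_0+\e f$ for all $f\in\cF$. Replace each $X_i$, independently and with
probability $1-\e$, by a draw from $f_0$. The new sample has density
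$(1-\e)f_0+\e f$. If $\tilde D_n$ is the region computed from it, then
$D_n'=\e^{-1}(\tilde D_n-(1-\e)\theta(f_0))$ has the required properties, with
$M=j/\e$.

\subsection{Proof of Corollaries \ref{equi} and \ref{mp}}\label{p4}

\paragraph{Proof of Corollary \ref{equi}}
Assume that the unit ball of $E$ is equicontinuous. The densities which lie in
the uniform closure of the ball of radius $k$ form a uniformly compact set
$\mathcal K_k$, by Ascoli's theorem. This set is thus weakly closed, and the
weak and uniform topologies coincide on it. The sets $\cF\cap\mathcal K_k$
give (iv).

Conversely, assume that (iv) holds and that the unit ball is not
equicontinuous. Since $E$ contains the constants, there are $c>0$ and a
bounded sequence $(u_j)$ in $E$ such that $\int_Cu_j=0$ and
$\|u_i-u_j\|_\infty\geq c$ for $i\neq j$. After extraction, $(u_j)$ converges
weakly in $L^2(C)$, so that $u_{j+1}-u_j$ tends weakly to $0$. The set $\cF$
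is closed in $E$. By Baire's theorem, some piece $\cF_k$ has a nonempty
interior in $\cF$ for the norm of $E$. This interior contains a positive
density $f$, as is seen by mixing with the uniform density. For a small
$\e>0$, all the functions $f+\e(u_{j+1}-u_j)$ belong to $\cF_k$. By Lemma
\ref{weak}, they converge to $f$ for $\tau$. They do not converge to $f$
uniformly, which contradicts the continuity of $\theta$ on $\cF_k$.

\medskip
The remaining lower bounds use the classical perturbations of Low (1997) and
Hoffmann and Nickl (2011). Fix a smooth function $\psi$, supported in
$]0,1[^d$, such that $\int\psi=0$ and $\|\psi\|_\infty=1$. Given $f$, $a>0$
and $\beta>0$, set $h=h_n(\beta)$ and
\begin{equation}\label{bumps}
g_{n,j}(x)=f(x)+ah^\beta\psi(x/h-j),\qquad
j\in\{0,\ldots,\lfloor1/h\rfloor-1\}^d.
\end{equation}

\begin{lemma}\label{lower}
Assume $(A3)$. Let $\beta>0$, and let $f$ be a continuous density, positive on
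$C$. For each sufficiently small $a>0$, the following holds. If, for all large
$n$, the probability of error of $D_n$ is at most $e^{-w_n}$ at $f$ and at all
the $g_{n,j}$, then $\liminf_n\bP_f(|D_n|\geq a\,r_n(\beta))>0$.
\end{lemma}

\paragraph{Proof of Corollary \ref{mp}}
The model is the intersection of a closed set and an open set of $E$, so
Corollary \ref{convex} applies. Let $f$ have a neighbourhood on which $(D_n)$
is honest. For $\beta=2$ and $h\leq1$, the norm of $g_{n,j}-f$ in $E$ is at
most a constant times $a$. If $a$ is small, all the $g_{n,j}$ lie in this
neighbourhood, and Lemma \ref{lower} gives the result.

\subsection{Proof of Theorem \ref{adapt} and Corollary \ref{well}}\label{p5}

\begin{lemma}\label{kernel}
The parameter $\theta$ is continuous on $\cF=\Sigma(\beta_0)$. Each set
$\Sigma(\beta)$, $\beta\in J$, is closed in $\cF$ and complete for the $L^1$
distance. Moreover, under $(A3)$, there are kernel estimators $f_{n,\beta}$
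and a constant $M$ such that, for all large $n$ and all $\beta\in J$,
$$\sup_{f\in\Sigma(\beta)}\bP_f\left(\sup_{x\in C}|f_{n,\beta}(x)-f(x)|
>Mr_n(\beta)\right)\leq n^{-2}e^{-w_n}.$$
\end{lemma}

It is clear that (b) implies (a).

\paragraph{Proof of (a)$\Rightarrow$(c)}
Fix $\beta\in J$. By Lemmas \ref{usc} and \ref{kernel}, the sets
$$\{f\in\Sigma(\beta):\ \bP_f(\theta(f)\notin D_n)\leq e^{-w_n}
\mbox{ for all }n\geq k\},\qquad k\geq1,$$
are closed, and they cover $\Sigma(\beta)$. By Baire's theorem, $(D_n)$ is
honest on an open $L^1$ ball $\mathcal U$ of $\Sigma(\beta)$, with centre
$f_1$ say.

Let $f_0$ be a Gaussian density whose variance is so large that
$|\Delta_vf_0|\leq L\|v\|^q/2$. Let $\kappa$ be a smooth density supported in
the unit ball, and $\kappa_\eta=\eta^{-d}\kappa(\cdot/\eta)$. Set
$$f=(1-\eta)\,f_1*\kappa_\eta+\eta f_0.$$
This density is positive and has bounded derivatives of all orders. Thus, for
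some $c$,
\begin{equation}\label{slack}
|\Delta_vf|\leq\min\left\{(1-\eta/2)L\|v\|^\beta,\ c\|v\|^q\right\}
\quad\mbox{for }\|v\|\leq1.
\end{equation}
We fix $\eta$ so small that $f\in\mathcal U$. Choose $v_0\in]0,1[$ such that
$cv_0^{q-\beta_1}\leq L$, and then $\delta>0$ such that
$v_0^\delta\geq1-\eta/2$. We use the second bound in (\ref{slack}) for
$\|v\|\leq v_0$, and the first one otherwise. This shows that
$f\in\Sigma(\beta')$ for each $\beta'\in[\beta,\beta+\delta]\cap J$.

The perturbations (\ref{bumps}) satisfy
$$|\Delta_v(g_{n,j}-f)|\leq c'ah^\beta\min(1,\|v\|/h)^q\leq c'a\|v\|^\beta,$$
where $c'$ depends only on $\psi$ and $q$. If $c'a\leq\eta L/2$ and $n$ is
large, they belong to $\Sigma(\beta)$, and also to $\mathcal U$, since
$\|g_{n,j}-f\|_1\leq ah^{\beta+d}$. For small $a$, Lemma \ref{lower} gives
$\liminf_n\bP_f(|D_n|\geq a\,r_n(\beta))>0$. Since
$|D_n|=O_{\bP_f}(\rho_n(\beta'))$, we obtain $r_n(\beta)=O(\rho_n(\beta'))$.

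\paragraph{Proof of (c)$\Rightarrow$(b)}
For $\gamma\in[\beta_0,\beta_1[$, set $\gamma^+=\min(\gamma+\delta,\beta_1)$,
where $\delta$ is associated with $\gamma$ by (c). Start from $\beta_0$ and
iterate the map $\gamma\mapsto\gamma^+$ transfinitely, taking suprema at limit
ordinals, until $\beta_1$ is reached. This gives a partition of
$[\beta_0,\beta_1[$ into intervals $[\gamma,\gamma^+[$, $\gamma\in\Gamma$. The
set $\Gamma$ is countable, since each interval contains a rational number. For
$\beta<\beta_1$, let $\gamma(\beta)$ be the left end of the interval which
contains $\beta$, and set $\gamma(\beta_1)=\beta_1$. By (c),
\begin{equation}\label{rate}
r_n(\gamma(\beta))=O(\rho_n(\beta))\quad\mbox{for each }\beta\in J.
\end{equation}

Apply Lemma \ref{verif} to the open sets
$U_\gamma=\cF\setminus\Sigma(\gamma^+)$, $\gamma\in\Gamma$, and set
$\hat\gamma_n=\min(S_n\cup\{\beta_1\})$. Let $D_n$ be the band with centre
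$f_{n,\hat\gamma_n}$ and half-width $Mr_n(\hat\gamma_n)$.

Let $f\in\Sigma(\beta)$. On $\Omega_n(f)$, each $\gamma\in S_n$ satisfies
$f\notin\Sigma(\gamma^+)$. Hence $\gamma^+>\beta$, and
$\gamma\geq\gamma(\beta)$. It follows that $\hat\gamma_n\geq\gamma(\beta)$,
and that $|D_n|\leq2Mr_n(\gamma(\beta))$ as soon as $s_n\leq n$. Together with
(\ref{rate}), this proves the bound on the width.

Now let $\beta$ be the largest element of $J$ such that $f\in\Sigma(\beta)$.
It exists because the defining inequalities are closed conditions on $\beta$.
If $\beta<\beta_1$, then $f\in U_{\gamma(\beta)}$, so that
$\gamma(\beta)\in S_n$ on $\Omega_n(f)$ for large $n$. In all cases,
$\hat\gamma_n=\gamma(\beta)$ on $\Omega_n(f)$ for large $n$. Since
$f\in\Sigma(\gamma(\beta))$, Lemma \ref{kernel} gives
$\bP_f(\theta(f)\notin D_n)\leq2n^{-2}e^{-w_n}$ for large $n$. The
Borel--Cantelli lemma completes the proof.

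\paragraph{Proof of Corollary \ref{well}}
Apply Theorem \ref{adapt} with $\rho_n(\beta)=r_n(\beta)$ for
$\beta\in\mathcal B$, and $\rho_n(\beta)=r_n(\beta_0)$ otherwise. Since
$r_n(\beta)/r_n(\beta')\to\infty$ when $\beta'>\beta$, condition (c) means
that, for each $\beta\in J$, some interval $]\beta,\beta+\delta]$ does not
meet $\mathcal B$. This holds if and only if $\mathcal B$ contains no infinite
strictly decreasing sequence.

\section{Appendix}

\subsection{Proof of Lemmas \ref{weak} and \ref{verif}}

\paragraph{Proof of Lemma \ref{weak}}
The weak topology is metrizable and coarser than $\tau$. It is thus enough to
show that $H(f_j)\to H(f)$ when $H$ is elementary and $f_j\to f$ weakly. The
densities $f_j^{\otimes m}$ are uniformly bounded, converge weakly to
$f^{\otimes m}$, and form a tight family. Choose a ball of $\bR^{md}$ outside
which these densities and their limit all have mass at most $\e$. Then
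approximate $\varphi$, in the $L^1$ norm of this ball, by a continuous
function $\tilde\varphi$ bounded by $\|\varphi\|_\infty$. If the approximation
is close enough, the expectations of $\varphi$ and $\tilde\varphi$ differ by
at most $(2\|\varphi\|_\infty+1)\e$, under $f$ and under each $f_j$. Those of
$\tilde\varphi$ converge, and $\e$ is arbitrary. $\Box$

\paragraph{Proof of Lemma \ref{verif}}
There is a sequence $(a_i,H_i)_{i\geq1}$, with $a_i\in I$ and $H_i$
elementary, such that $U_a=\cup_{i:a_i=a}\{H_i>0\}$ for each $a$. Let
$\hat H_{i,n}$ be the mean of the function $\varphi_i$ which defines $H_i$
over consecutive disjoint blocks of observations. By Hoeffding's inequality,
for each $l$ there are $c_l>0$ and $n_l$ such that, for $n\geq n_l$,
$$\sup_{f\in\cF}\bP_f\left(\max_{i\leq l}|\hat H_{i,n}-H_i(f)|>1/l\right)
\leq2le^{-c_ln}\leq n^{-2}e^{-w_n}.$$
We may take $(n_l)$ strictly increasing. For $n_l\leq n<n_{l+1}$, set
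$$S_n=\{a_i:\ i\leq l,\ \hat H_{i,n}>1/l\},\qquad
\Omega_n(f)=\left\{\max_{i\leq l}|\hat H_{i,n}-H_i(f)|\leq1/l\right\}.$$
For $n<n_1$, let $S_n$ be empty and $\Omega_n(f)$ be the sure event. On
$\Omega_n(f)$, $\hat H_{i,n}>1/l$ implies $H_i(f)>0$, which gives (a). If
$H_i(f)>0$, then $a_i\in S_n$ on $\Omega_n(f)$ as soon as $l\geq i$ and
$2/l<H_i(f)$, which gives (b). $\Box$

\subsection{Proof of Lemmas \ref{lower} and \ref{kernel}}

\paragraph{Proof of Lemma \ref{lower}}
For large $n$, the functions $g_{n,j}$ are densities, $g_{n,j}\geq f/2$, and
$$n\int_C\frac{(g_{n,j}-f)^2}{f}\leq ca^2nh^{2\beta+d}=ca^2s_n,
\qquad c=1/\min_Cf.$$
On the event $G_n=\{\theta(f)\in D_n,\ |D_n|<ah^\beta\}$, no $\theta(g_{n,j})$
belongs to $D_n$. Hence $\bP_{g_{n,j}}(G_n)\leq e^{-w_n}$ for all $j$.
\begin{itemize}
\item Consider the integers $n$ such that $w_n>\log n$. We have
$nKL(f,g_{n,0})\leq2ca^2s_n\leq w_n/4$ if $a$ is small. By (\ref{kl}),
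$\bP_f(G_n)\leq1/4+o(1)$.
\item Consider the integers $n$ such that $w_n\leq\log n$. The number $N$ of
perturbations is at least $n^{d/(4\beta+2d)}$ for large $n$. The functions
$g_{n,j}-f$ have disjoint supports and zero integrals, so the $N$ likelihood
ratios of the sample are uncorrelated under $\bP_f$. The variance of their
average is at most $N^{-1}\exp(2ca^2\log n)$, which goes to zero if $a$ is
small. Hence $\bP_f(G_n)\leq e^{-w_n}+o(1)$.
\end{itemize}
It follows that
$$\bP_f(|D_n|\geq ah^\beta)\geq1-e^{-w_n}-\max(e^{-w_n},1/4)-o(1),$$
and the lower limit of the right-hand side is positive by $(A3)$. $\Box$

\paragraph{Proof of Lemma \ref{kernel}}
Let $\kappa$ be a smooth density supported in the unit ball, and set
$$K(u)=-\sum_{j=1}^q(-1)^j\binom qjj^{-d}\kappa(u/j),\qquad
K_hf(x)=\int K(u)f(x+hu)\,du.$$
Then $f(x)-K_hf(x)=\int\kappa(v)\Delta_{hv}f(x)\,dv$, so that
\begin{equation}\label{bias}
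\|f-K_hf\|_\infty\leq Lh^\beta\quad\mbox{for }f\in\Sigma(\beta)
\mbox{ and }h\leq1.
\end{equation}
For every density $f$, the function $K_hf$ is bounded by
$\|K\|_\infty h^{-d}$ and has Lipschitz constant at most
$\|\nabla K\|_\infty h^{-d-1}$. By (\ref{bias}), $\cF$ is therefore uniformly
bounded and equicontinuous. Again by (\ref{bias}), $f\mapsto f(x)$ is a
uniform limit on $\cF$ of elementary functions, and is thus continuous. It
follows that $\Sigma(\beta)$ is closed and, by equicontinuity, that $\theta$
is continuous. The inequality
$$\|f-g\|_\infty\leq2Lh^\beta+\|K\|_\infty h^{-d}\|f-g\|_1$$
shows that an $L^1$ Cauchy sequence in $\Sigma(\beta)$ converges uniformly.
Its limit is then in $\Sigma(\beta)$, which proves completeness.

Finally, assume that $n\geq3$ and $s_n\leq n$, and set $h=h_n(\beta)$ and
$$f_{n,\beta}(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{X_i-x}h\right).$$
The mean of $f_{n,\beta}(x)$ is $K_hf(x)$. In what follows, the constants
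$c_i>0$ do not depend on $n$, $\beta$, $f$ or $x$. The variables
$h^{-d}K((X_i-x)/h)$ and their variances are bounded by $c_1h^{-d}$. Since
$h\leq1$ and $nh^{2\beta+d}=s_n$, Bernstein's inequality gives, for
$M'\geq1$,
$$\bP_f\left(|f_{n,\beta}(x)-K_hf(x)|>M'h^\beta\right)\leq2\exp(-c_2M's_n).$$
The function $f_{n,\beta}-K_hf$ has Lipschitz constant at most $c_3h^{-d-1}$,
and $h\geq n^{-1/d}$. The supremum of its absolute value on $C$ thus exceeds
by at most $h^\beta$ the maximum over a grid with at most $n^{c_4}$ points. We
choose $M'$ such that $2n^{c_4}\exp(-c_2M's_n)\leq n^{-2}e^{-w_n}$. In view of
(\ref{bias}), the lemma holds with $M=M'+1+L$. $\Box$

\begin{thebibliography}{99}

\bibitem{} Arkhangel'skii, A. V. (1992). \emph{Topological Function Spaces}.
Kluwer.

\bibitem{} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of
certain statistical procedures in nonparametric problems. \emph{Ann. Math.
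Statist.} 27.

\bibitem{} Banakh, T. and Bokalo, B. (2010). On scatteredly continuous maps
between topological spaces. \emph{Topology Appl.} 157.

\bibitem{} Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of
the deviations of density function estimates. \emph{Ann. Statist.} 1.

\bibitem{} Bull, A. D. (2012). Honest adaptive confidence bands and
self-similar functions. \emph{Electron. J. Stat.} 6.

\bibitem{} Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in
$L^2$. \emph{Probab. Theory Related Fields} 156.

\bibitem{} Cover, T. M. (1973). On determining the irrationality of the mean
of a random variable. \emph{Ann. Statist.} 1.

\bibitem{} Dembo, A. and Peres, Y. (1994). A topological criterion for
hypothesis testing. \emph{Ann. Statist.} 22.

\bibitem{} Devroye, L. and Lugosi, G. (2002). Almost sure classification of
densities. \emph{J. Nonparametr. Stat.} 14.

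\bibitem{} Donoho, D. L. (1988). One-sided inference about functionals of a
density. \emph{Ann. Statist.} 16.

\bibitem{} Ermakov, M. (2017). On consistent hypothesis testing. \emph{J.
Math. Sci.} 225.

\bibitem{} Genin, K. and Kelly, K. T. (2017). The topology of statistical
verifiability. \emph{Proceedings of TARK 2017}.

\bibitem{} Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands.
\emph{Ann. Statist.} 36.

\bibitem{} Gin\'e, E. and Nickl, R. (2010). Confidence bands in density
estimation. \emph{Ann. Statist.} 38.

\bibitem{} Hoffmann, M. and Nickl, R. (2011). On adaptive inference and
confidence bands. \emph{Ann. Statist.} 39.

\bibitem{} Jayne, J. E. and Rogers, C. A. (1982). First level Borel functions
and isomorphisms. \emph{J. Math. Pures Appl.} 61.

\bibitem{} Ka\v cena, M., Motto Ros, L. and Semmes, B. (2012). Some
observations on ``A new proof of a theorem of Jayne and Rogers''. \emph{Real
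Anal. Exchange} 38.

\bibitem{} Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}.
Springer.

\bibitem{} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient
condition for the existence of consistent estimates. \emph{Ann. Math.
Statist.} 31.

\bibitem{} Low, M. G. (1997). On nonparametric confidence intervals.
\emph{Ann. Statist.} 25.

\bibitem{} Mokkadem, A. and Pelletier, M. (2006). Confidence bands for
densities, logarithmic point of view. arXiv:math/0606526.

\bibitem{} Pfanzagl, J. (1998). The nonexistence of confidence sets for
discontinuous functionals. \emph{J. Statist. Plann. Inference} 75.

\bibitem{} Solecki, S. (1998). Decomposing Borel sets and functions and the
structure of Baire class 1 functions. \emph{J. Amer. Math. Soc.} 11.

\end{thebibliography}

\end{document}
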